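# The Exact Rate of the Brownian Sheet Approximation for Self-Normalized CUSUM Tests in Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinrichs (2025) proved that a bivariate partial sum process, built from $\ell$ blocks of length $b$ of a locally stationary time series, converges weakly to a Brownian sheet integral. The rate of this convergence is determined here, under weaker assumptions and for all block lengths. In Wasserstein distance for the supremum norm, the error is at least of order $\sqrt{\log(2b)/b}+\sqrt{\log(2\ell)/\ell}$ for every non-degenerate error process. It is at most of this order plus $n^{-\kappa}\log^6 n$, where $\kappa$ is an explicit function of the number of moments and the decay of dependence. The exponent $\kappa$ cannot be improved. If $\kappa>1/4$, the two bounds match for every block length, and the best rate $n^{-1/4}\sqrt{\log n}$ is attained for $b\asymp\sqrt n$, a choice that was previously excluded. The proof rests on a Gaussian coupling in the maximum norm whose error is polylogarithmic in the dimension, for arbitrary covariance matrices. A bound on the level error of a self-normalized test follows.

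**Keywords:** change point analysis, local stationarity, self-normalization, Brownian sheet, strong approximation

## 1 Introduction

Long records of temperatures, prices or physiological signals seldom keep the same distribution throughout, and a first question is whether their mean has changed. The standard tool is the CUSUM statistic of Page (1954). For stationary errors, its unknown scale can be removed by self-normalization (Shao and Zhang, 2010). For locally stationary errors (Zhou and Wu, 2009), the scale is a function of time and no longer cancels.

Building on a permutation due to Heinrichs and Dette (2021), Heinrichs (2025) addressed this difficulty with a partial sum process $G_n(t,s)$ in two arguments. The $n$ observations are cut into $\ell$ blocks of length $b$. The argument $s$ selects an initial part of the sample, and $t$ selects an initial part of each block. The main result of that paper, Theorem 5, is the weak convergence of $G_n$ to a Brownian sheet integral $G$. It requires fourth moments, $b=o(\sqrt n)$, and tail sums of the dependence coefficients of order $o(m^{-3})$. The block length $n^{1/3}$ is proposed there by balancing remainders in the proof, but no bound on the distance between the laws of $G_n$ and $G$ is given.

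We determine this distance. With $p>2$ moments and tail sums of order $m^{-a}$ for some $a>1/2$, the Wasserstein distance satisfies

$$
c\,r_n\le \mathcal W(G_n,G)\le C\big(r_n+n^{-\kappa}\log^6 n\big),
$$

where

$$
r_n=\sqrt{\frac{\log (2b)}{b}}+\sqrt{\frac{\log (2\ell)}{\ell}},\qquad \kappa=\frac{a(p-2)}{2(ap+p-1)}. \tag{1}
$$

The lower bound holds for every error process with a non-zero limit, and $\kappa$ is optimal for every pair $(p,a)$. Moreover, weak convergence holds exactly when $b\to\infty$ and $b/n\to0$.

Subsequent limit theorems for locally stationary series concern kernel-weighted sums (Heinrichs, 2026) and Banach-valued sums (Heinrichs and Rodríguez, 2026), while Heinrichs and Mies (2026) develop a self-normalization without blocks. For ordinary partial sums, the rates of Komlós, Major and Tusnády (1976) have been extended to dependent and non-stationary data by Berkes, Liu and Wu (2014), Karmakar and Wu (2020) and Bonnerjee, Karmakar and Wu (2024). These results control one interval of observations at a time, whereas $G_n(t,s)$ involves up to $\ell+1$ intervals.

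The closest quantitative results are those for lattice fields, by Rio (1993) in the independent case and by Bonnerjee and Karmakar (2026) under functional dependence. In the latter work, too, dependence causes an error governed by the boundary of the summation set. Our setting combines a time-varying law, a long-run variance that may vanish, an arbitrary ratio $b/\ell$, and dependence measured in $L^2$ only. In this setting we identify the leading term including its logarithmic factor.

The main tool is a coupling for a sum of $N$ independent vectors in the Euclidean unit ball of $\mathbb R^d$. For identically distributed summands, Zhai (2018) and Eldan, Mikulincer and Zhai (2020) couple the sum with a Gaussian vector at Euclidean distance $\sqrt d$, up to logarithms. We obtain the distance $\log^3(Nd)$ in the maximum norm, with no condition on the covariance. To our knowledge, this bound is new as well.

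Section 2 contains the assumptions and the main theorem, and Section 3 applies it to change detection. Section 4 concludes, and all proofs are collected in Section 5.

Throughout, $\rightsquigarrow$ denotes weak convergence and $\|\cdot\|_q$ the $L^q$-norm. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the maximum norm. For random elements of a normed space, $\mathcal W(X,Y)$ is the infimum of $\mathbb E\|X-Y\|$ over all couplings. Functions on $[0,1]^2$ carry the supremum norm, and $\mathcal W$ on $\mathbb R^d$ refers to the maximum norm. For a centered $X$, the centered Gaussian element with the same covariance is denoted by $X^\circ$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $b$.

## 2 Bivariate Partial Sum Process

Consider the model $X_{i,n}=\mu(i/n)+\varepsilon_{i,n}$, $1\le i\le n$, with deterministic $\mu$ and centered errors. Let $b=b_n\in\{1,\dots,n\}$ and $\ell=\lfloor n/b\rfloor$, so that $n/2\le \ell b\le n$. The sample consists of $\ell$ blocks of length $b$ and one incomplete, possibly empty, block. Define the rank of an index by

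$$
\operatorname{rk}\big((j-1)b+k\big)=(k-1)\ell+j\qquad(1\le j\le \ell,\ 1\le k\le b),
$$

and $\operatorname{rk}(i)=i$ for $i>\ell b$. This is the inverse of the permutation of Heinrichs and Dette (2021). With

$$
z_i=\big(\operatorname{rk}(i)/n,\ i/n\big),\qquad R(t,s)=\{i: z_i\in[0,t]\times[0,s]\},
$$

the bivariate partial sum process and its centered version are

$$
S_n(t,s)=\frac1n\sum_{i\in R(t,s)}X_{i,n},\qquad G_n(t,s)=\frac1{\sqrt n}\sum_{i\in R(t,s)}\varepsilon_{i,n}.
$$

Let $(\eta_i)_{i\in\mathbb Z}$ be independent and identically distributed, and put $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$. Let $\mathcal F_i^*$ arise from $\mathcal F_i$ by replacing $\eta_0$ with an independent copy. The errors have the form $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$, where $\mathbb E H(x,\mathcal F_0)=0$ for all $x\in[0,1]$. The physical dependence measure of Wu (2005) and its tail sums are

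$$
\delta(r)=\sup_{x\in[0,1]}\|H(x,\mathcal F_r)-H(x,\mathcal F_r^*)\|_2,\qquad \Theta_m=\sum_{r\ge m}\delta(r).
$$

**Assumption 1.** There are $p>2$ and $a>1/2$ such that

1. $\sup_x\|H(x,\mathcal F_0)\|_p<\infty$,
2. $\Theta_m\le Cm^{-a}$ for all $m\ge1$,
3. $\|H(x,\mathcal F_0)-H(y,\mathcal F_0)\|_2\le C|x-y|$ for all $x,y\in[0,1]$.

The long-run variance $\sigma^2(x)=\sum_{h\in\mathbb Z}\operatorname{Cov}(H(x,\mathcal F_h),H(x,\mathcal F_0))$ then exists and is continuous, as shown in Section 5.3. For a standard Brownian sheet $B$, let

$$
G(t,s)=\int_{[0,t]\times[0,s]}\sigma(x)\,\mathrm dB(u,x).
$$

**Remark 2.** The conditions of Theorem 5 in Heinrichs (2025) imply Assumption 1 with $p=4$ and $a=3$. Parts 1 and 3 are assumed there. In addition, a sequence $m_n$ is required with $m_n^2=o(b_n)$, $b_n^2m_n^2=o(n)$ and $\sqrt n\,\Theta_{m_n}\to0$. Hence $m_n^6=o(n)$, and taking $n=k^6$ gives $k^3\Theta_k\to0$. Lipschitz continuity of $\sigma^2$, which is also assumed there, is not needed here.

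**Theorem 3.** *Let $r_n$ and $\kappa$ be as in (1).*

1. *Under Assumption 1, for all $n\ge2$ and $1\le b\le n$,*
$$\mathcal W(G_n,G)\le C\big(r_n+n^{-\kappa}\log^6n\big).$$
2. *If moreover $\sigma\not\equiv0$, then $\mathcal W(G_n,G)\ge c\,r_n$ for all such $n$ and $b$. In this case, $G_n\rightsquigarrow G$ if and only if $b_n\to\infty$ and $b_n/n\to0$.*
3. *For every $p>2$ and $a>1/2$, there is a stationary process satisfying Assumption 1 such that $\mathcal W(G_n,G)\ge c\,n^{-\kappa}/\log^2n$ for all large $n$ and all $b$.*

The upper bound is obtained in two steps. We first replace $G_n$ by the Gaussian process $G_n^\circ$ with the same covariance, and then compare $G_n^\circ$ with $G$.

**Lemma 4.** *Under parts 1 and 2 of Assumption 1, for all $n\ge2$ and $b,m\in\{1,\dots,n\}$,*

$$
\mathcal W(G_n,G_n^\circ)\le C\big(\Theta_m+m^{1-1/p}n^{1/p-1/2}\big)\log^6n,
$$

*where $C$ does not depend on $m$. For $m=\lceil n^{\kappa/a}\rceil$, the bound is of order $n^{-\kappa}\log^6 n$.*

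**Lemma 5.** *Let Assumption 1 hold and put $\rho_n=b^{-1/2}+\ell^{-1/2}+n^{-\kappa}$. Then $G_n^\circ$ and $G$ have a jointly Gaussian coupling with*

$$
\sup_{t,s}\|G_n^\circ(t,s)-G(t,s)\|_2\le C\rho_n,\qquad \mathbb E\sup_{t,s}|G_n^\circ(t,s)-G(t,s)|\le C\rho_n\sqrt{\log(9/\rho_n)}.
$$

Since $\rho_n\sqrt{\log(9/\rho_n)}\le C(r_n+n^{-\kappa}\sqrt{\log n})$, the two lemmas give part 1 of Theorem 3.

The theorem also shows how the accuracy depends on the block length. By parts 1 and 2,

$$
\mathcal W(G_n,G)\asymp r_n\qquad\text{whenever}\quad \min(b,\ell)\le n^{2\kappa}/\log^{12}n .
$$

Since $\min(b,\ell)\le\sqrt n$, this eventually covers all block lengths if $\kappa>1/4$, that is, if $a(p-4)>p-1$. Geometric decay of $\delta$ with any $p>4$ is an example. The best possible order is then $n^{-1/4}\sqrt{\log n}$, and it is attained if and only if $b\asymp\sqrt n$.

Under the conditions of Heinrichs (2025), we may take $\kappa=1/5$. The block length $\lfloor n^{1/3}\rfloor$ then gives exactly the order $n^{-1/6}\sqrt{\log n}$, whereas $\lfloor\sqrt n\rfloor$ gives $O(n^{-1/5}\log^6n)$.

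## 3 Detecting Deviations from a Baseline Mean

Suppose that $\sigma\not\equiv0$, and consider the hypothesis $\mu\equiv0$. For independent Brownian motions $B^{(1)}$ and $B^{(2)}$, let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of

$$
\frac{\sup_s|B^{(1)}(s)|}{\sup_t|B^{(2)}(t)-tB^{(2)}(1)|}.
$$

The self-normalized ratio of Heinrichs (2025) leads to rejection if

$$
\sup_{s\in[0,1]}|S_n(1,s)|>q_{1-\alpha}\sup_{t\in[0,1]}|S_n(t,1)-tS_n(1,1)|. \tag{2}
$$

**Corollary 6.** *Let Assumption 1 hold and $\sigma\not\equiv0$. If $\mu\equiv0$, the probability of (2) differs from $\alpha$ by at most $C(r_n+n^{-\kappa/2}\log^3n)$. If $\mu$ is Riemann integrable with $\int_0^1|\mu|>0$, this probability tends to one whenever $b_n\to\infty$ and $b_n/n\to0$.*

## 4 Conclusion

The error of the Brownian sheet approximation has two sources. The block structure contributes $r_n$, even for independent Gaussian data. Clusters of large errors contribute $n^{-\kappa}$ in the worst case, up to logarithms. Blocks of length $\sqrt n$ minimize the order of the resulting bound for all $p$ and $a$.

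The correct power of the logarithm in the second term remains open. The lower bounds concern the whole process, so a particular statistic may converge faster, and we do not claim that Corollary 6 is sharp.

## 5 Proofs

### 5.1 Auxiliary Results

The constants in this subsection are absolute. We use three known facts.

**Duality.** Call $\varphi:\mathbb R^d\to\mathbb R$ a *test function* if it is smooth, has bounded derivatives of all positive orders, and satisfies $\sum_k|\partial_k\varphi|\le1$. By the Kantorovich–Rubinstein theorem and mollification, $\mathcal W(X,Y)$ is the supremum of $|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|$ over all test functions.

**Bernstein's inequality** (Pinelis, 1994, Theorem 4.1). For independent random vectors with $|y_i|\le K$ and for $q\ge2$,

$$
\Big\|\,\Big|\sum_i(y_i-\mathbb Ey_i)\Big|\,\Big\|_q\le C\sqrt q\Big(\sum_i\mathbb E|y_i|^2\Big)^{1/2}+CqK. \tag{3}
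$$

**Hermite expansion and hypercontractivity** (Janson, 1997, Chapters 3 and 5). Let $Z$ be standard normal in $\mathbb R^d$. Let $I_j$ be the linear map from symmetric $j$-tensors to the $j$-th Wiener chaos of $Z$. With $|T|$ the Hilbert–Schmidt norm and $q\ge2$,

$$
e^{\langle h,Z\rangle-|h|^2/2}=\sum_{j\ge0}\frac{I_j(h^{\otimes j})}{j!},\qquad \|I_j(T)\|_q\le q^{j/2}\sqrt{j!}\,|T|. \tag{4}
$$

Given integers $N,d\ge1$, put $q=2+\log(Nd)$. The $L^q$-norm of a maximum of at most $Nd$ variables is then at most $e$ times the largest of their $L^q$-norms.

Put $\bar\gamma=q+16N$. For a symmetric matrix $\Gamma$ with spectrum in $[q,\bar\gamma]$ and for $\tau\ge0$, define

$$
A_\tau=\exp(-\tau\Gamma^{-1}),\qquad \beta_\tau^2=\|\Gamma^{-1}A_\tau\|_{\mathrm{op}}.
$$

We have $\gamma e^{\tau/\gamma}\ge\gamma+\tau$. Moreover, $e^{-\tau/\gamma}/\gamma$ increases in $\gamma\le\tau$, so that $\beta_\tau^2\le e^{-\tau/\bar\gamma}/\bar\gamma$ for $\tau\ge\bar\gamma$. Therefore

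$$
\beta_\tau^2\le\frac1{q+\tau},\qquad \int_0^\infty\beta_\tau^2\,\mathrm d\tau\le\int_0^\infty\frac{\beta_\tau}{\sqrt\tau}\,\mathrm d\tau\le 4+\log\frac{\bar\gamma}{q}\le Cq. \tag{5}
$$

**Proposition 7.** *Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\mathbb R^d$ with $|\xi_i|\le K$, and let $\Xi=\sum_i\xi_i$. Then $\mathcal W(\Xi,\Xi^\circ)\le CKq^3$.*

We delete the summands at random and replace the lost covariance by Gaussian noise. As in Zhai (2018), the noise already present smooths the next replacement. As in Bonis (2020) and Fang and Koike (2023), the derivative along the interpolation is controlled by a Hermite expansion. The additional step is to shrink a summand $x$ to zero along the curve $A_\tau x$, which removes directions of small variance first.

**Proof.** Assume $K=1$. Let $\nu_i$ be the law of $\xi_i$, and put $\nu=\sum_i\nu_i$ and $\Sigma=\int xx^\top\mathrm d\nu$, so that $\|\Sigma\|_{\mathrm{op}}\le N$. For $u\in[1/N,1]$, let $\chi_i$ be Bernoulli variables with mean $u$ and let $Z$ be standard normal, all independent of each other and of the $\xi_i$. Define

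$$
\Gamma=u\Sigma+qI,\qquad Y_u=\sum_i(1-\chi_i)\xi_i+\Gamma^{1/2}Z .
$$

For $u=1/N$, one summand is deleted on average and $\|\Gamma\|_{\mathrm{op}}\le q+1$. For $u=1$, the law of $Y_u$ is $\mathcal N(0,\Sigma+qI)$. Hence

$$
\mathcal W(\Xi,Y_{1/N})+\mathcal W(Y_1,\Xi^\circ)\le Cq .
$$

It therefore suffices to show that $F(u)=\mathbb E\varphi(Y_u)$ satisfies $|F'(u)|\le Cq^2/u$ for every test function $\varphi$.

*Step 1: the derivative.* Fix $u$, and write $Y=Y_u$ and $w_i=\chi_i/u$. The vector $Y^{(i)}=Y-(1-\chi_i)\xi_i$ is independent of $(\chi_i,\xi_i)$. Thus $\mathbb Eg(Y^{(i)})=\mathbb E[w_ig(Y)]$ for every $g$ of linear growth. Differentiating the Bernoulli probabilities contributes $\sum_i\mathbb E[\varphi(Y^{(i)})-\varphi(Y^{(i)}+\xi_i)]$ to $F'(u)$. Differentiating the Gaussian covariance contributes $\frac12\mathbb E\operatorname{tr}(\Sigma\nabla^2\varphi(Y))$. Consequently,

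$$
-F'(u)=\sum_i\int\mathbb E\Big[w_i\{\varphi(Y+x)-\varphi(Y)\}-\tfrac12x^\top\nabla^2\varphi(Y)x\Big]\nu_i(\mathrm dx). \tag{6}
$$

The curve $A_\tau x$ runs from $x$ to $0$ and has derivative $-\Gamma^{-1}A_\tau x$. Hence

$$
\begin{aligned}
\varphi(Y+x)-\varphi(Y)&=\int_0^\infty\langle\nabla\varphi(Y+A_\tau x),\Gamma^{-1}A_\tau x\rangle\,\mathrm d\tau,\\
\tfrac12x^\top\nabla^2\varphi(Y)x&=\int_0^\infty\langle\nabla^2\varphi(Y)A_\tau x,\Gamma^{-1}A_\tau x\rangle\,\mathrm d\tau .
\end{aligned}
$$

Put $h=h(x)=\Gamma^{-1/2}A_\tau x$ and $\Lambda=\exp(\langle h,Z\rangle-|h|^2/2)$. A shift of $Z$ by $h$ and Gaussian integration by parts give, respectively,

$$
\mathbb E[w_i\nabla\varphi(Y+A_\tau x)]=\mathbb E[w_i\Lambda\nabla\varphi(Y)],\qquad
\mathbb E[\nabla^2\varphi(Y)A_\tau x]=\mathbb E[\langle h,Z\rangle\nabla\varphi(Y)].
$$

We insert these identities in (6). Fubini's theorem applies because $A_\tau$ decays exponentially. Since each $\nu_i$ is centered, $\Lambda$ may be replaced by $\Lambda-1$. We obtain

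$$
-F'(u)=\int_0^\infty\mathbb E\langle\nabla\varphi(Y),V_\tau'+V_\tau''\rangle\,\mathrm d\tau, \tag{7}
$$

where

$$
V_\tau'=\sum_i(w_i-1)\int(\Lambda-1)\,\Gamma^{-1}A_\tau x\,\nu_i(\mathrm dx),\qquad
V_\tau''=\int(\Lambda-1-\langle h,Z\rangle)\,\Gamma^{-1}A_\tau x\,\nu(\mathrm dx).
$$

*Step 2: coordinate bounds.* Fix $\tau$ and a coordinate $k$. Write $\beta=\beta_\tau$ and $f(x)=(\Gamma^{-1}A_\tau x)_k$. Since $\Sigma\preceq\Gamma/u$ and $A_\tau\preceq I$, we have, for $|x|\le1$,

$$
|f|\le\beta^2,\qquad |h|\le\beta,\qquad \int f^2\,\mathrm d\nu\le\frac{\beta^2}u,\qquad \int hh^\top\mathrm d\nu\preceq\frac Iu. \tag{8}
$$

Moreover, $q\beta^2\le1$ by (5).

By (4), $V''_{\tau,k}=\sum_{j\ge2}I_j(T_j)/j!$ with $T_j=\int fh^{\otimes j}\mathrm d\nu$. Let $U$ be a $j$-tensor with $|U|=1$, viewed as a $d^{j-1}\times d$ matrix. Then $|\langle U,h^{\otimes j}\rangle|\le\beta^{j-1}|Uh|$, and $\int|Uh|^2\mathrm d\nu\le1/u$ by (8). The Cauchy–Schwarz inequality gives $|\langle U,T_j\rangle|\le\beta^j/u$, so $|T_j|\le\beta^j/u$. Hence

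$$
\|V''_{\tau,k}\|_q\le\frac1u\sum_{j\ge2}\frac{(\sqrt q\,\beta)^j}{\sqrt{j!}}\le\frac{Cq\beta^2}u .
$$

Next, $V'_{\tau,k}=\sum_i(w_i-1)c_i$, where $c_i=\int f\,(\Lambda-1)\,\mathrm d\nu_i$ depends only on $Z$. By (4), $\|\Lambda-1\|_q\le C\sqrt q\,\beta$, and therefore $\|c_i\|_q\le C\sqrt q\,\beta\int|f|\,\mathrm d\nu_i$. Minkowski's inequality and (8) yield

$$
\Big\|\Big(\sum_ic_i^2\Big)^{1/2}\Big\|_q\le\frac{C\sqrt q\,\beta^2}{\sqrt u},\qquad
\big\|\max_i|c_i|\big\|_q\le C\sqrt q\,\beta^3\le C\beta^2 .
$$

We apply (3) conditionally on $Z$, using $\mathbb Ew_i=1$, $\mathbb Ew_i^2=1/u$ and $0\le w_i\le1/u$. This gives $\|V'_{\tau,k}\|_q\le Cq\beta^2/u$.

Thus $\mathbb E|V_\tau'+V_\tau''|_\infty\le Cq\beta_\tau^2/u$. By (5) and (7), $|F'(u)|\le Cq^2/u$, as required. ∎

The next proposition allows neighbouring summands to be dependent. Conditioning on alternate blocks of innovations is an idea of Berkes, Liu and Wu (2014).

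**Proposition 8.** *Let $\omega_0,\dots,\omega_N$ be independent random elements. For $1\le j\le N$, let $\xi_j\in\mathbb R^d$ be a centered function of $(\omega_{j-1},\omega_j)$ with $|\xi_j|\le K$. Then $\Xi=\sum_j\xi_j$ satisfies $\mathcal W(\Xi,\Xi^\circ)\le CKq^3$.*

**Proof.** Assume that $K=1$ and, after appending a zero vector, that $N$ is even. Put $\xi_0=\xi_{N+1}=0$, and let $\mathcal B$ be generated by $\omega_0,\omega_2,\dots,\omega_N$. Then $\Xi=U+\sum_j\zeta_j$, where

$$
U=\mathbb E[\Xi\mid\mathcal B]=\sum_{j=0}^{N/2}\mathbb E[\xi_{2j}+\xi_{2j+1}\mid\omega_{2j}],\qquad
\zeta_j=\xi_{2j-1}+\xi_{2j}-\mathbb E[\xi_{2j-1}+\xi_{2j}\mid\mathcal B].
$$

The summands of $U$ are independent, centered and bounded by 2. Given $\mathcal B$, the $\zeta_j$ are independent, centered and bounded by 4. Their conditional covariance matrices $\Sigma_j$ are functions of $(\omega_{2j-2},\omega_{2j})$. Put $\Sigma_{\mathcal B}=\sum_j\Sigma_j$ and $\bar\Sigma=\mathbb E\Sigma_{\mathcal B}$. We claim that

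$$
\mathbb E\,\mathcal W\big(\mathcal N(0,\Sigma_{\mathcal B}),\mathcal N(0,\bar\Sigma)\big)\le Cq^2. \tag{9}
$$

Given (9), we make three replacements. Conditionally on $\mathcal B$, Proposition 7 replaces $\sum_j\zeta_j$ by a $\mathcal N(0,\Sigma_{\mathcal B})$ vector. By (9), this is replaced by a $\mathcal N(0,\bar\Sigma)$ vector independent of $\mathcal B$. Finally, Proposition 7 replaces $U$ by $U^\circ$. The total cost is at most $Cq^3$, and the result is Gaussian with covariance $\bar\Sigma+\operatorname{Cov}U=\operatorname{Cov}\Xi$.

To prove (9), let $\Delta=\Sigma_{\mathcal B}-\bar\Sigma$ and $\Gamma=\bar\Sigma+qI$. Adding $qI$ to both covariance matrices costs at most $Cq$, so it suffices to compare $\mathcal N(0,\Gamma+\Delta)$ with $\mathcal N(0,\Gamma)$. For fixed $\Delta$, take $Y\sim\mathcal N(0,\Gamma+\Delta)$ and an independent standard normal $Z$, and set

$$
J_\tau=\{\Gamma(I-A_\tau^2)\}^{1/2},\qquad Y_\tau=A_\tau Y+J_\tau Z .
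$$

The covariance of $Y_\tau$ is $\Gamma+A_\tau\Delta A_\tau$, which interpolates between the two matrices. For a test function $\varphi$, integration by parts in $Z$ gives

$$
-\frac{\mathrm d}{\mathrm d\tau}\mathbb E\varphi(Y_\tau)
=\mathbb E\operatorname{tr}\big(\Gamma^{-1}A_\tau\Delta A_\tau\nabla^2\varphi(Y_\tau)\big)
=\mathbb E\langle\nabla\varphi(Y_\tau),V_\tau\rangle,
$$

where $V_\tau=\Gamma^{-1}A_\tau\Delta A_\tau J_\tau^{-1}Z$. Since $\gamma(e^{2\tau/\gamma}-1)\ge2\tau$, we have $\|A_\tau J_\tau^{-1}\|_{\mathrm{op}}\le(2\tau)^{-1/2}$. Given $\Delta$, the coordinate $V_{\tau,k}$ is thus centered normal with standard deviation at most $|\Delta v|/\sqrt{2\tau}$, where $v=A_\tau\Gamma^{-1}e_k$.

Now $|\Sigma_jv|\le16|v|$ and $|\Sigma_jv|^2\le16\,v^\top\Sigma_jv$. Applying (3) separately to even and odd $j$, we obtain

$$
\big\|\,|\Delta v|\,\big\|_q\le C\sqrt q\,(v^\top\bar\Sigma v)^{1/2}+Cq|v|\le C\sqrt q\,(v^\top\Gamma v)^{1/2}\le C\sqrt q\,\beta_\tau .
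$$

Averaging over both $\Delta$ and $Z$ gives $\mathbb E|V_\tau|_\infty\le Cq\beta_\tau/\sqrt\tau$. Integration over $\tau$ and (5) prove (9). ∎

### 5.2 Proof of Lemma 4

We record the sums over dyadic rectangles in one long vector, to which each observation contributes few entries. After an $m$-dependent approximation and a truncation, Proposition 8 applies to this vector.

**Proof.** Equip $\mathbb R^n$ with the norm $\|x\|_R=\sup_{t,s}|\sum_{i\in R(t,s)}x_i|$, and let $\mathcal W_R$ be the associated Wasserstein distance. With $\varepsilon=(\varepsilon_{i,n})_{i\le n}$, we have $\mathcal W(G_n,G_n^\circ)\le n^{-1/2}\mathcal W_R(\varepsilon,\varepsilon^\circ)$.

*Step 1: dyadic rectangles.* Let $L=\lfloor\log_2n\rfloor+1$, and consider the dyadic intervals $\{(j-1)2^k+1,\dots,j2^k\}$ contained in $\{1,\dots,n\}$. There are fewer than $2n$ of them. Each integer lies in at most $L$ of them, and each initial segment is a disjoint union of at most $L$ of them. For pairs $(I,J)$ of such intervals, put

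$$
(Tx)_{I,J}=\sum_{i}x_i\,\mathbb 1(\operatorname{rk}(i)\in I,\ i\in J).
$$

Then $T:\mathbb R^n\to\mathbb R^d$ is injective, $d\le4n^2$, and

$$
|Te_i|\le L,\qquad \|x\|_R\le L^2|Tx|_\infty,\qquad \|x\|_R\le L\,|Tx|. \tag{10}
$$

By the first and the last inequality, every centered random vector $y\in\mathbb R^n$ satisfies

$$
\mathbb E\|y\|_R\le L^2\big(n\,\|\operatorname{Cov}y\|_{\mathrm{op}}\big)^{1/2}. \tag{11}
$$

*Step 2: $m$-dependent approximation.* Let $\tilde\varepsilon_i=\mathbb E[\varepsilon_{i,n}\mid\eta_{i-m},\dots,\eta_i]$. Following Liu and Lin (2009), write $\varepsilon_{i,n}-\tilde\varepsilon_i=\sum_{r>m}e_{i,r}$, where

$$
e_{i,r}=\mathbb E[\varepsilon_{i,n}\mid\eta_j,\ j\ge i-r]-\mathbb E[\varepsilon_{i,n}\mid\eta_j,\ j>i-r].
$$

For fixed $r$, these variables are orthogonal in $i$. Each is a conditional expectation of the change in $\varepsilon_{i,n}$ caused by resampling $\eta_{i-r}$, so $\|e_{i,r}\|_2\le\delta(r)$. Hence $\|\operatorname{Cov}(\varepsilon-\tilde\varepsilon)\|_{\mathrm{op}}\le\Theta_m^2$. We apply (11) to $\varepsilon-\tilde\varepsilon$, and to the same difference for a Gaussian version of the pair $(\varepsilon,\tilde\varepsilon)$. This gives

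$$
\mathcal W_R(\varepsilon,\tilde\varepsilon)+\mathcal W_R(\varepsilon^\circ,\tilde\varepsilon^\circ)\le2L^2\sqrt n\,\Theta_m. \tag{12}
$$

*Step 3: truncation.* Put $M=(n/m)^{1/p}$ and $K=mM=m^{1-1/p}n^{1/p}$. Let $x_i$ be the centered version of $\tilde\varepsilon_i\mathbb 1(|\tilde\varepsilon_i|\le M)$, and let $y_i=\tilde\varepsilon_i-x_i$. Then

$$
|x_i|\le2M,\qquad \mathbb E|y_i|\le CM^{1-p},\qquad \mathbb Ey_i^2\le CM^{2-p}.
$$

In particular, $\mathbb E\|y\|_R\le CnM^{1-p}=CK$.

The entries of $\operatorname{Cov}\tilde\varepsilon-\operatorname{Cov}x$ are $\mathbb E[x_iy_j+y_ix_j+y_iy_j]$. They are bounded by $CM^{2-p}$ and vanish for $|i-j|>m$. The operator norm of this matrix is therefore at most $\lambda:=CmM^{2-p}=CK^2/n$.

The law $\mathcal N(0,\operatorname{Cov}\tilde\varepsilon+\lambda I)$ thus arises from each of $\tilde\varepsilon^\circ$ and $x^\circ$ by adding an independent Gaussian vector with covariance at most $2\lambda I$. A similar comparison is used by Mies and Steland (2023). By (11),

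$$
\mathcal W_R(\tilde\varepsilon,x)+\mathcal W_R(\tilde\varepsilon^\circ,x^\circ)\le CL^2K. \tag{13}
$$

*Step 4: coupling.* Let $\omega_j=(\eta_{(j-1)m+1},\dots,\eta_{jm})$ and

$$
\xi_j=\sum_{(j-1)m<i\le \min(jm,n)}x_i\,Te_i,\qquad 1\le j\le\lceil n/m\rceil .
$$

Then $\xi_j$ is a centered function of $(\omega_{j-1},\omega_j)$ with $|\xi_j|\le2KL$, and $\sum_j\xi_j=Tx$. Here $q\le CL$, so Proposition 8 and (10) yield

$$
\mathcal W_R(x,x^\circ)\le L^2\,\mathcal W(Tx,Tx^\circ)\le CKL^6 .
$$

Together with (12) and (13), this proves the bound. The last assertion follows from the identity $(a+1-1/p)\kappa/a=1/2-1/p$. ∎

### 5.3 Proof of Lemma 5

Only covariances matter in this lemma. We compare the errors in $L^2$ with martingale differences, using the projections of Hannan (1973). The Gaussian counterparts of these differences are independent and can be read off a Brownian sheet.

**Proof.** *Step 1: the long-run variance.* For $r\ge0$, put

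$$
d_r(x,j)=\mathbb E[H(x,\mathcal F_{j+r})\mid\mathcal F_j]-\mathbb E[H(x,\mathcal F_{j+r})\mid\mathcal F_{j-1}],\qquad D(x,j)=\sum_{r\ge0}d_r(x,j).
$$

Then $\|d_r(x,j)\|_2\le\delta(r)$, variables with different $j$ are orthogonal, and $H(x,\mathcal F_i)=\sum_rd_r(x,i-r)$. In particular, $\|\operatorname{Cov}\varepsilon\|_{\mathrm{op}}\le\Theta_0^2$.

The autocovariance of $H(x,\mathcal F_i)$ at lag $h\ge0$ equals $\sum_r\mathbb E[d_r(x,0)d_{r+h}(x,0)]$. Summing over all lags gives $\sigma(x)=\|D(x,0)\|_2$. Furthermore,

$$
\sum_r\|d_r(x,0)-d_r(y,0)\|_2^2=\|H(x,\mathcal F_0)-H(y,\mathcal F_0)\|_2^2\le C|x-y|^2 .
$$

For $x\ne y$, we apply the Cauchy–Schwarz inequality to the first $k=\lceil1/|x-y|\rceil$ terms of $D(x,0)-D(y,0)$ and obtain

$$
|\sigma(x)-\sigma(y)|\le C\sqrt k\,|x-y|+2\Theta_k\le C|x-y|^{1/2}. \tag{14}
$$

*Step 2: martingale approximation.* Let $D_i=D(i/n,i)$ and $R=R(t,s)$. Both coordinates of $z_i$ increase within a block, so $R$ is a union of at most $\ell+1$ intervals. The symmetric difference of $R$ and $R-r$ therefore has at most $2r(\ell+1)$ elements. We have

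$$
\sum_{i\in R}(\varepsilon_{i,n}-D_i)=\sum_{r\ge0}\Big\{\sum_{j\in R-r}d_r\big(\tfrac{j+r}n,j\big)-\sum_{j\in R}d_r\big(\tfrac jn,j\big)\Big\}.
$$

By orthogonality in $j$, the $r$-th term has $L^2$-norm at most

$$
\delta(r)\sqrt{2r(\ell+1)}+\sqrt n\,\min\{2\delta(r),Cr/n\}.
$$

Since $a>1/2$, the series $\sum_r\sqrt r\,\delta(r)$ converges. With $m=\lceil n^{\kappa/a}\rceil$, the minima sum to at most $C(m^2/n+m^{-a})\le Cn^{-\kappa}$, because $\kappa\le a/(a+2)$. As $(\ell+1)/n\le2/b$, we conclude that

$$
\Big\|\frac1{\sqrt n}\sum_{i\in R}(\varepsilon_{i,n}-D_i)\Big\|_2\le C\big(b^{-1/2}+n^{-\kappa}\big). \tag{15}
$$

*Step 3: the coupling.* Partition $(0,1]^2$ into $n$ cells of area $1/n$, namely

$$
Q_i=\Big(\frac{k-1}b,\frac kb\Big]\times\Big(\frac{(j-1)b}n,\frac{jb}n\Big]\qquad\text{for } i=(j-1)b+k\le\ell b,
$$

and $Q_i=(0,1]\times((i-1)/n,i/n]$ for $i>\ell b$. The variables $D_i^\circ=\sqrt n\,\sigma(i/n)\int_{Q_i}\mathrm dB$ have the same covariance matrix as the $D_i$. Let $\varepsilon^\circ$ be a linear function of $D^\circ$ plus a Gaussian vector independent of $B$, chosen by linear regression so that $(\varepsilon^\circ,D^\circ)$ has the covariance of $(\varepsilon,D)$. This defines $G_n^\circ$ jointly Gaussian with $G$, and (15) also holds for $(\varepsilon^\circ,D^\circ)$.

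Let $Q(t,s)=\bigcup_{i\in R(t,s)}Q_i$. For $i\le\ell b$, each point of $Q_i$ is within $1/b+1/\ell$ of $z_i$ in both coordinates. The remaining cells have total area at most $1/\ell$. Hence

$$
\operatorname{area}\big(Q(t,s)\,\triangle\,([0,t]\times[0,s])\big)\le C(1/b+1/\ell). \tag{16}
$$

By (14), $|\sigma(i/n)-\sigma(x)|\le C\ell^{-1/2}$ for $(u,x)\in Q_i$. The isometry of the Wiener integral now gives

$$
\Big\|\frac1{\sqrt n}\sum_{i\in R(t,s)}D_i^\circ-G(t,s)\Big\|_2\le C\big(b^{-1/2}+\ell^{-1/2}\big).
$$

Together with (15), this proves the first assertion.

*Step 4: the supremum.* The Gaussian process $G_n^\circ-G$ vanishes at the origin, and its canonical metric has diameter at most $C\rho_n$. For $v\in(0,1]$, partition $[0,1]$ into at most $C/v^2$ intervals on which both $t$ and $\lfloor tn\rfloor/n$ vary by at most $v^2$. Since $\sigma$ and $\|\operatorname{Cov}\varepsilon\|_{\mathrm{op}}$ are bounded, a product of two such intervals has canonical diameter at most $Cv$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) yields

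$$
\mathbb E\sup_{t,s}|G_n^\circ(t,s)-G(t,s)|\le C\int_0^{C\rho_n}\sqrt{\log(2+Cv^{-4})}\,\mathrm dv\le C\rho_n\sqrt{\log(9/\rho_n)}. \qquad ∎
$$

### 5.4 Proof of the Lower Bounds in Theorem 3

Part 2 uses rectangles that contain no point $z_i$. The process $G_n$ has no increment on them, whereas $G$ does. That irregularities of a point set limit Gaussian approximation is a principle known from Beck (1985). Part 3 uses rare clusters of large errors.

**Proof of part 2.** For $Q=(t,t']\times(s,s']$ and a function $g$, let

$$
g(Q)=g(t',s')-g(t,s')-g(t',s)+g(t,s).
$$

Call $Q$ *empty* if it contains no $z_i$. In that case, $G_n(Q)=0$. Suppose that there are $N$ disjoint empty rectangles, each with $\operatorname{Var}G(Q)\ge v^2$. Under any coupling, $4\sup|G_n-G|\ge\max_Q|G(Q)|$. The variables $G(Q)$ are independent and normal, so

$$
\mathcal W(G_n,G)\ge c\,v\sqrt{\log(2N)}. \tag{17}
$$

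By (14), $\sigma$ is bounded away from zero on some interval $[x_0,x_1]$ with $0<x_0<x_1<1$. We construct two families of empty rectangles over this interval.

First, if $i=(j-1)b+k\le\ell b$ and $i>x_0n$, then $j\ge i/b>x_0\ell$. Thus $\operatorname{rk}(i)\in((k-1+x_0)\ell,\,k\ell]$. Indices $i>\ell b$ have rank greater than $\ell b$. It follows that the $b$ rectangles

$$
\Big(\frac{(k-1)\ell}n,\frac{(k-1+x_0)\ell}n\Big]\times(x_0,x_1],\qquad 1\le k\le b,
$$

are empty. For them, we may take $v^2=c/b$.

Second, cut $(x_0,x_1]$ into $4\ell$ half-open intervals $J$ of equal length. Indices with $i/n\in J$ differ by less than $n/(4\ell)\le b/2$, so they lie in at most two blocks. Within a block, the ranks of consecutive indices differ by at most $\ell$. The first coordinates of these $z_i$ are therefore covered by two intervals of length $1/4$. Hence there is an interval $I\subset(0,1]$ of length $1/7$ such that $I\times J$ is empty. This gives $4\ell$ disjoint empty rectangles with $v^2=c/\ell$.

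Applying (17) to both families proves $\mathcal W(G_n,G)\ge c\,r_n$.

If $b_n\to\infty$ and $b_n/n\to0$, then $r_n\to0$, and part 1 gives weak convergence. Otherwise, $\min(b,\ell)$ is bounded along a subsequence. Along it, there are empty rectangles $Q^{(n)}$ with $\operatorname{Var}G(Q^{(n)})\ge c$. The functionals $g\mapsto\min\{1,|g(Q^{(n)})|\}$ are bounded by one and 4-Lipschitz. They vanish at $G_n$, and their expectations at $G$ stay away from zero. This rules out weak convergence, which is uniform over such functionals when the limit is separable (van der Vaart and Wellner, 1996, Section 1.12). ∎

**Proof of part 3.** For $k\ge1$, let $N_k=2^k$, $m_k=\lceil N_k^{\kappa/a}\rceil\le N_k$ and $M_k=(N_k/m_k)^{1/p}$. Then

$$
m_kM_k/\sqrt{N_k}\asymp N_k^{-\kappa}\asymp m_k^{-a}. \tag{18}
$$

Let the variables $\eta_{i,k}$ be independent, equal to $\pm M_k$ with probability $1/(2N_k)$ each, and zero otherwise. Take $\eta_i=(\eta_{i,k})_{k\ge1}$, which can be encoded as one real variable, and define

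$$
\varepsilon_i=\sum_{k\ge1}k^{-2}\sum_{r=0}^{m_k-1}\eta_{i-r,k}.
$$

The inner sum is bounded by $M_k$ times a binomial variable with mean $m_k/N_k\le1$. Its $p$-th absolute moment is thus at most $CM_k^pm_k/N_k=C$. Moreover, by (18),

$$
\Theta_m\le\sum_{k:\,m_k>m}k^{-2}m_kM_k\sqrt{2/N_k}\le Cm^{-a}.
$$

The process is stationary, so Assumption 1 holds.

Given a large $n$, choose $k$ with $N_k\le n<2N_k$. Consider the 2-Lipschitz seminorm

$$
\psi(g)=\max_{0\le j\le n-m_k}\big|g\big(1,\tfrac{j+m_k}n\big)-g\big(1,\tfrac jn\big)\big| .
$$

With probability bounded away from zero, exactly one of the variables $\eta_{i,k}$ with $-m_k<i\le n$ is non-zero, and its index lies in $\{1,\dots,n-m_k\}$. On this event, the $k$-th component of the errors has a run of $m_k$ equal values of modulus $k^{-2}M_k$. The other components are centered and independent of it. Jensen's inequality therefore gives

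$$
\mathbb E\psi(G_n)\ge c\,k^{-2}m_kM_k/\sqrt n .
$$

On the other hand, $\mathbb E\psi(G)\le C\sqrt{m_k\log(n)/n}$. This is of smaller order, since $\sqrt{m_k}\,M_k\ge N_k^{1/p}$. The claim follows from (18) and $2\mathcal W(G_n,G)\ge\mathbb E\psi(G_n)-\mathbb E\psi(G)$. ∎

### 5.5 Proof of Results from Section 3

**Proof of Corollary 6.** Define the Lipschitz functional

$$
\psi(g)=\sup_s|g(1,s)|-q_{1-\alpha}\sup_t|g(t,1)-tg(1,1)| .
$$

For $\mu\equiv0$, the event (2) is $\{\psi(G_n)>0\}$. Let $v(s)=\int_0^s\sigma^2$. As observed by Heinrichs (2025), a comparison of covariances shows that $G(1,\cdot)$ is distributed as $B^{(1)}\circ v$, and that $G(t,1)-tG(1,1)$ is $\sqrt{v(1)}$ times an independent Brownian bridge. By Brownian scaling, $\mathbb P(\psi(G)>0)=\alpha$. Since $\sup_s|B^{(1)}(s)|$ has a bounded density, so does $\psi(G)$. Hence, for every coupling and every $y>0$,

$$
|\mathbb P(\psi(G_n)>0)-\alpha|\le Cy+\mathbb P\big(\sup|G_n-G|>y\big). \tag{19}
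$$

We join the couplings of Lemmas 4 and 5. By Markov's inequality, $\sup|G_n-G_n^\circ|$ exceeds $y_1=n^{-\kappa/2}\log^3n$ with probability at most $Cy_1$. By Gaussian concentration, $\sup|G_n^\circ-G|$ exceeds $y_2=C\rho_n\sqrt{\log(9/\rho_n)}$ with probability at most $\rho_n$, if $C$ is large enough. Taking $y=y_1+y_2$ in (19) proves the first claim.

For the second claim, let $\mu_n=\mu(i/n)$ on $Q_i$, so that $\mathbb ES_n(t,s)=\int_{Q(t,s)}\mu_n$. The functions $\mu_n(u,x)$ converge to $\mu(x)$ boundedly and almost everywhere. By (16) and Theorem 3, $S_n(t,s)\to t\int_0^s\mu$ uniformly in probability. The left-hand side of (2) thus has a positive limit, while the right-hand side tends to zero. ∎
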